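# The Limits of Equilibrium Selection in Recommender Systems: With Unequal Thresholds, Approximate Fairness Can Require Subsidies

Claude

*Autonomous unpublished manuscript*

## Abstract

When content providers need a minimum audience to stay on a platform, a recommender system (RS) can shape its long-run catalog in two ways. It can *select* which providers survive, and it can *subsidize* some of them with users who would rather be elsewhere. We ask whether selection alone can treat users fairly. Call a set of providers $\alpha$-fair if no excluded provider is preferred to the whole set by at least $\alpha$ times as many users as it needs.

We prove that for every $\alpha$ there is an ecosystem, with only two distinct viability thresholds, in which no equilibrium of myopic recommendation is $\alpha$-fair. Hence no constant relaxation of the size of blocking coalitions restores the existence of stable matchings with unequal lower quotas. For $n$ users and arbitrary thresholds, the best factor that can always be achieved lies between $\Omega((\log n)^{1/4})$ and $O(\log^2 n)$. For large $\alpha$, the worst-case fraction of traffic that must be spent on subsidies to achieve $\alpha$-fairness lies between $e^{-O(\alpha^2)}$ and $e^{-\Omega(\sqrt\alpha)}$. For every fixed $\alpha$, it is NP-hard to distinguish ecosystems with a $1$-fair myopic equilibrium from those with no $\alpha$-fair one. Whether a constant factor suffices when all thresholds are equal remains open.

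## 1. Introduction

The fairness of a recommender system depends on what is left for it to recommend. Providers who receive too little attention stop producing, and the users who valued them are then poorly served by any ranking of the remaining content.

Mladenov et al. (2020) formalized this effect by giving each provider a *viability threshold*. They cast recommendation as *equilibrium selection* and showed that the *myopic* policy, which sends each user to her best available provider, can settle in a poor equilibrium. Their remedy is a constrained matching, which they argue is also fairer. This matching uses two instruments at once. It chooses the surviving providers, and it keeps some of them alive by diverting users from content those users prefer.

The first instrument is much less intrusive than the second. A platform that only curates its catalog can still promise each user the best content it has. The myopic policy typically has many equilibria, so one might hope that some equilibrium is fair.

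We test this hope against a weak requirement: *a group of users large enough to sustain a provider $\alpha$ times over should not all prefer that provider to everything on offer.* The requirement also expresses stability, since a provider with such a following has every reason to enter. For $\alpha=1$, small cyclic examples show that it cannot always be met (Biró et al., 2010; Fish et al., 2025). But these examples disappear with a little slack. The largest published lower bound on $\alpha$ that we know of is $8/3$ (Fish, 2026). In the closely related problem of choosing a committee under a budget, constant slack always suffices, even with arbitrary costs (Jiang et al., 2020).

Our main result is that **no constant slack suffices once providers can have two different thresholds** (Theorem 1). The obstruction is not a short cycle. In our ecosystems, each large provider strands a small group of users. No one group matters, but for every viable catalog that passes the other fairness tests, some newcomer collects a harmonic sum of fractions of these groups.

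We then determine the scale of the phenomenon, up to the exponents. Without subsidies, the best worst-case factor is polylogarithmic in the number of users. With subsidies, a constant factor is always attainable, and the fraction of traffic needed is $\exp(-\alpha^{\Theta(1)})$ in the worst case (Theorem 2 and Corollary 1). A very small subsidy therefore achieves something that no choice of myopic equilibrium can. Finally, the fairest myopic equilibrium is NP-hard to approximate within any constant (Theorem 3).

## 2. Challenges for Fair Equilibrium Selection

We first define the model and the fairness requirement. We then illustrate the effects behind our construction and explain how subsidies are measured.

### 2.1 A Formalization of Fair Equilibria

We use the model of Mladenov et al. (2020) with one query per user per epoch. An *ecosystem* has a set $\mathcal U$ of $n$ users and a finite nonempty set $\mathcal C$ of providers. Provider $c$ has an integer threshold $\nu_c\ge1$, and we write $\nu(V)=\sum_{c\in V}\nu_c$. The rewards $r(u,c)$ give each user a strict ranking of $\mathcal C$. Only these rankings will matter.

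For $V\subseteq\mathcal C$, the *audience* of $c$ is
$$
D_c(V)=\{u\in\mathcal U:\ u\text{ prefers }c\text{ to every provider in }V\setminus\{c\}\},\qquad d_c(V)=|D_c(V)|.
$$
If $c\in V$, then $d_c(V)$ is its engagement under the myopic policy. If $c\notin V$, it is the engagement that $c$ would receive on joining.

**Definition 1.** A set $V$ is a *myopic equilibrium* if $d_c(V)\ge\nu_c$ for all $c\in V$. It is *$\alpha$-fair* if $d_c(V)<\alpha\nu_c$ for all $c\notin V$.

Each condition is easy to meet alone, since $\emptyset$ is an equilibrium and $\mathcal C$ is fair. Fairness also protects groups that want several providers. If $V$ is $\alpha$-fair and $W$ is nonempty, then fewer than $\alpha\nu(W)$ users prefer some provider in $W$ to all of $V$.

### 2.2 Two Sources of Instability

**Rings.** Place users evenly on a circle, and let each rank providers by clockwise distance. Wherever $j$ providers are placed, a newcomer at a random position wins a fraction of order $1/(j+1)$ of the users or more, on average. Adding providers thus reduces contestability only slowly. A single ring is harmless, however, because evenly spaced incumbents each have as large an audience as any newcomer.

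**Stranded users.** Consider a niche provider with threshold $2$. It has one *dependent* user, who ranks it first, and $2\alpha$ *regulars*, who rank it second to a provider $e$. If $e$ is absent, $\alpha$-fairness forces the niche provider to be present. If $e$ is present, the regulars leave, the niche provider fails, and the dependent user is stranded. When $\nu_e$ is much larger than $2\alpha$, the regulars are far too few to sustain $e$. So $e$ strands a user as a side effect of serving some other audience.

### 2.3 Measuring Subsidies

The *subsidy* required by $V$ is
$$
\operatorname{sub}(V)=\sum_{c\in V}\max\{0,\ \nu_c-d_c(V)\}.
$$
Any matching of users to $V$, deterministic or stochastic, that keeps $V$ viable must divert at least $\operatorname{sub}(V)$ queries from their myopic match. Conversely, suppose that $V\neq\emptyset$ and $\nu(V)\le n$. Then the providers above threshold have total surplus $n-\nu(V)+\operatorname{sub}(V)$, so diverting exactly $\operatorname{sub}(V)$ queries suffices. Myopic equilibria are the sets with zero subsidy.

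Fairness remains a property of the set $V$. The subsidy counts the queries that do not receive the best that $V$ offers.

## 3. What Equilibrium Selection Can Achieve

We now state our results and describe the main ideas. Complete proofs are in Appendix A.

### 3.1 No Constant Factor Suffices

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every integer $\alpha\ge2$.*

*(a) There is an ecosystem with two distinct thresholds and $n\le e^{C\alpha^4}$ users in which every $\alpha$-fair set $V$ has $\operatorname{sub}(V)>e^{-C\alpha^2}n$. In particular, no myopic equilibrium is $\alpha$-fair.*

*(b) There is an ecosystem with two distinct thresholds, whose ratio is $2\alpha$, in which no myopic equilibrium is $\alpha$-fair.*

Suppose that providers leave when they fall below threshold, and enter only when they would receive at least $\alpha$ times their threshold. In these ecosystems the resulting process has no rest point under myopic recommendation, whatever the initial catalog and the order of moves.

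The proof (Appendix A.1) combines the two effects of Sec. 2.2. A general audience forces many large providers to be present. Each large provider strands its own small ring of dependent users, and only "later" large providers can serve that ring.

Suppose for a moment that "later" were a total order with no last element. Among $s$ incumbents, the last one's ring is unserved, the previous one's is served at most once, and so on. A newcomer later than all of them wins, up to a constant factor,
$$
1+\tfrac12+\dots+\tfrac1s
$$
rings' worth of users. This exceeds any fixed multiple of its threshold when $s$ is large. Admitting the newcomer does not help, because it strands a new ring.

A finite ecosystem has no such order. We replace it by a digraph with no short cycles in which every small set of vertices has a common out-neighbor. Viability keeps the set of large incumbents small, so a suitable newcomer exists. The platform may arrange its incumbents along long cycles, but a bound of Caccetta–Häggkvist type shows that the newcomer's audience is then large too. Finally, we let the rings overlap like the words of an error-correcting code. This reduces the number of users exponentially and gives the bounds in (a).

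### 3.2 Polylogarithmic Factors and Small Subsidies Suffice

The next result shows that the bounds in Theorem 1(a) have the right form.

**Theorem 2.** *Fix any ecosystem and any integer $\ell\ge1$.*

*(a) If $2^\ell\ge\min\{n,2\nu(\mathcal C)\}/\min_c\nu_c$, there is a $130\ell^2$-fair myopic equilibrium.*

*(b) There is a $260\ell^2$-fair set $V$ with $\nu(V)\le n/2$ and $\operatorname{sub}(V)\le34\ell\,2^{-\ell}n$.*

The proof (Appendix A.2) repeatedly minimizes $\nu(V)$ plus a weighted count of discontented users. After each round, those users receive a new benchmark from an approximately stable committee, and the weight rises slightly. Comparing consecutive minimizers shows that the number of discontented users halves. The argument proves existence and is not an efficient algorithm.

Let $\alpha^*(n)$ be the infimum of those $\alpha$ for which every ecosystem with at most $n$ users has an $\alpha$-fair myopic equilibrium. Let $\varepsilon^*(\alpha)$ be the infimum of those $\varepsilon$ for which every ecosystem has an $\alpha$-fair set $V$ with $\nu(V)\le n$ and $\operatorname{sub}(V)\le\varepsilon n$. Theorems 1 and 2 immediately give the following.

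**Corollary 1.** *With arbitrary thresholds, as $n\to\infty$ and $\alpha\to\infty$ respectively,*
$$
\Omega\big((\log n)^{1/4}\big)\le\alpha^*(n)\le O(\log^2n),
\qquad
e^{-O(\alpha^2)}\le\varepsilon^*(\alpha)\le e^{-\Omega(\sqrt\alpha)}.
$$

### 3.3 Finding Fair Equilibria When They Exist

One might settle for finding an approximately fair equilibrium whenever an exactly fair one exists. This too is impossible in polynomial time unless P = NP.

**Theorem 3.** *For every fixed integer $\alpha\ge2$, with arbitrary thresholds, it is NP-hard to distinguish ecosystems that have a $1$-fair myopic equilibrium from ecosystems that have no $\alpha$-fair myopic equilibrium.*

The reduction (Appendix A.3) attaches a copy of the ecosystem of Theorem 1 to each clause of a formula.

### 3.4 Scope of the Results

**Equal thresholds:** Our lower bounds need two thresholds, and we do not settle whether a constant factor suffices with one. If some constant $\beta$ does suffice, then raising every threshold to the maximum gives the factor $\beta\Lambda$ whenever thresholds differ by a ratio of at most $\Lambda$. So the dependence on the ratio in Theorem 1(b) is optimal up to a constant, unless the factor is unbounded for equal thresholds too.

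**Cardinal rewards:** Theorem 1 holds for any rewards consistent with its rankings. With geometrically decreasing rewards, each user in the excluded provider's audience would gain by as large a factor as we wish. Additive gaps behave differently. For rewards in $[0,1]$, a set maximizing total myopic reward minus $\nu(V)$ is an equilibrium in which at most $\nu_c/\eta$ users would gain $\eta$ or more from $c$. This follows by comparing $V$ with $V\setminus\{c\}$ and $V\cup\{c\}$.

**Size of the construction:** Our examples are worst-case ones. Their pool of potential providers is doubly exponential in a power of $\alpha$, and we do not claim that their rankings arise from low-dimensional embeddings.

## 4. Related Work

The model and the idea of subsidizing providers come from Mladenov et al. (2020). Ben-Porat and Torkan (2023) study learning under such exposure constraints, and Huttenlocher et al. (2023) allow users to depart as well. These papers measure policies by total welfare, and their negative results for myopic recommendation concern the outcome that its dynamics reach. Theorem 1 concerns all of its equilibria. Ben-Porat and Tennenholtz (2018) study fairness and stability when providers choose their content, and Singh and Joachims (2018) impose fairness of exposure toward providers. Our requirement protects groups of users.

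The closest earlier work is on *stable menus of public goods* (Fish et al., 2025). When all thresholds equal $t$, an $\alpha$-fair myopic equilibrium is what they call a $(t,\alpha t)$-stable menu. For $g$ goods, they place the necessary ratio between roughly $23/11$ and $g-2$, and ask how it grows with $g$. Fish (2026) reports improved bounds of roughly $8/3$ and $g/2+\log_2(g+1)$. Theorem 1 shows that the ratio is unbounded once goods may have two different thresholds. In their original setting, Theorem 2(a) gives $O(\log^2g)$, also for incomplete preference lists (Appendix A.2).

A $1$-fair myopic equilibrium is also a stable outcome of *college admissions with lower quotas* in which upper quotas never bind. Biró et al. (2010) showed that stable outcomes with lower quotas may fail to exist, and that deciding existence is NP-complete. Theorems 1 and 3 show that non-existence and hardness persist when a coalition needs any constant multiple of the quota to open a college.

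Jiang et al. (2020) prove that $32$-approximately stable committees exist for arbitrary candidate costs. There, the chosen candidates need only be affordable in total, whereas here each must be supported by its own audience. Theorem 1 shows that this difference rules out any constant. Their theorem is the main ingredient of our upper bound.

Our lower bound borrows two combinatorial facts. Digraphs of large girth in which all small sets are dominated were shown to exist by Anbalagan et al. (2015), in a study of well-supported Nash equilibria. The inequality relating girth to reciprocal out-degrees is due to Aharoni et al. (2023). We include proofs of the versions we need and claim neither fact as new.

## 5. Conclusion

When viability thresholds differ, choosing among myopic equilibria cannot guarantee any constant degree of proportional fairness. The worst-case loss is polylogarithmic in the number of users, and subsidizing a very small fraction of traffic reduces it to a constant. This gives a reason for non-myopic recommendation that does not depend on a welfare objective: without it, an ecosystem that is open to entry may have no approximately stable state. The exact exponents in Corollary 1, and the existence of a constant factor for equal thresholds, remain open.

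## A. Constructions and Proofs

### A.1 The Lower Bound and Theorem 1

#### A.1.1 Preliminaries

Fix an integer $\alpha\ge2$ and set
$$
L=17\alpha^2,\qquad k=4L,\qquad K=L\cdot8^L,\qquad M=K^{k+1},\qquad R=M^3.
$$
We use four lemmas, whose proofs appear in Sec. A.1.4.

A *position* is an element of $\mathbb Z_R$. The *distance* from $p$ to $\theta$ is $(\theta-p)\bmod R\in\{0,\dots,R-1\}$. For $T\subseteq\mathbb Z_R$, let $\operatorname{win}(T,\theta)$ be the number of positions $p$ whose distance to $\theta$ is strictly smaller than their distance to every element of $T$.

**Lemma 1.** *If $|T|\le R/2$ and $\theta$ is uniform in $\mathbb Z_R$, then $\mathbb E[\operatorname{win}(T,\theta)]\ge R/(4(1+|T|))$.*

**Lemma 2.** *There is a digraph $\Gamma$ with at most $2^{(k+1)M}$ vertices that has no closed walk of length between $1$ and $k$, and in which every set of at most $K$ vertices has a common out-neighbor.*

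For a digraph $G$ without parallel arcs, let $\deg(v)$ denote out-degree and define
$$
\psi(G)=\sum_{v\in G}\frac1{1+\deg(v)}.
$$

**Lemma 3.** *If $G$ has $s$ vertices and no directed cycle of length at most $k$, loops included, then $\psi(G)\ge\min\{k/4,\ \tfrac12\ln(s+1)\}$.*

A *label* is a pair $w=(x,\theta)$, where $x$ is a vertex of $\Gamma$ and $\theta$ is a position. For labels $v$ and $w$, we write $v\to w$ if $\Gamma$ has an arc from the vertex of $v$ to the vertex of $w$.

**Definition 2.** A *block system with cell size $h$* consists of a finite set $X$ whose elements have positions, a partition of $X$ into *cells* of size $h$, and a *block* $X(w)\subseteq X$ for each label $w$, such that:

- **(B1)** Each block is a union of cells and has exactly one element at each position.
- **(B2)** $|X(v)\cap X(w)|\le R/(4K^3)$ whenever $v\ne w$.

**Lemma 4.** *There is a block system with $h=R$. There is also one with $h=1$ and $|X|=8K^3R$.*

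#### A.1.2 The Ecosystem

Fix a block system. There are three kinds of providers.

- There is one *fallback* provider $f$, with threshold $2h$.
- Each cell $Z$ has a *niche* provider $c_Z$, with threshold $2h$.
- There is a *large* provider $(w,P)$ for each label $w$ and each set $P$ of at most $K$ labels such that $v\to w$ for all $v\in P$. Its threshold is $4\alpha R$, its label is $w$, and its position is that of $w$.

The table lists the users and the providers that they rank above $f$. "By distance" means in increasing order of distance from the user's position. Ties, unspecified orders and the order below $f$ are fixed arbitrarily.

| Users | Number | Ranking above $f$ |
|---|---|---|
| Anchors | $2\alpha h$ | None |
| General users | $K$ at each position | All large providers, by distance |
| Regulars of cell $Z$ | $2\alpha h$ per cell | The large providers $(w,P)$ with $Z\subseteq X(w)$; then $c_Z$ |
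| Dependent user $\xi\in X$, in cell $Z$ | One per element of $X$ | $c_Z$; then the large providers $(w,P)$ with $\xi\in\bigcup_{v\in P}X(v)$, by distance |

Thus $(w,P)$ draws away the regulars of the cells in $X(w)$, and it can serve the blocks named in $P$.

#### A.1.3 Proof of Theorem 1

We show that every $\alpha$-fair set has subsidy greater than $R/2$. Suppose, for a contradiction, that $V$ is $\alpha$-fair and $\operatorname{sub}(V)\le R/2$.

The anchors force $f\in V$. Hence a user belongs to the audience of another provider only if she ranks it above $f$. Let $m$ be the number of large providers in $V$, let $S$ be the set of their labels, and let $s=|S|\le m$.

**Step 1: There are few large providers.** Suppose that a cell $Z$ lies in no block $X(w)$ with $w\in S$. Then all $2\alpha h$ of its regulars are in $D_{c_Z}(V)$, so fairness forces $c_Z\in V$. Consequently, the dependent users in the audiences of large providers all lie in $\bigcup_{w\in S}X(w)$, which has at most $mR$ elements.

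Each large provider attracts at most $(R/h)\cdot2\alpha h=2\alpha R$ regulars, and there are $KR$ general users. The audiences of the providers in $V$ are disjoint. Summing over the large ones gives
$$
4\alpha R\,m\le2\alpha R\,m+KR+mR+R/2.
$$
So $(2\alpha-1)m\le K+\tfrac12$, and therefore $s\le m\le K$.

**Step 2: Almost all users in the incumbents' blocks are stranded.** Let $S^+$ be the union of $S$ and all the sets $P$ with $(w,P)\in V$. Then $|S^+|\le K+K^2\le2K^2$. For $v\in S$ and $\xi\in X(v)$, call the pair $(v,\xi)$ *clean* if both of the following hold:

1. $\xi\notin X(v')$ for every $v'\in S^+\setminus\{v\}$.
2. The niche provider of $\xi$'s cell is not in $V$.

By (B2), at most $K\cdot2K^2\cdot R/(4K^3)=R/2$ pairs violate the first condition.

The pairs satisfying the first condition involve distinct users. Suppose that such a pair $(v,\xi)$ violates the second condition, and let $Z$ be the cell of $\xi$. By (B1), $Z\subseteq X(v)$. So the regulars of $Z$ prefer a large provider in $V$ to $c_Z$, and $d_{c_Z}(V)\le h$. Thus $c_Z$ contributes at least $h$ to the subsidy, while $Z$ accounts for at most $h$ such pairs. There are therefore at most $\operatorname{sub}(V)\le R/2$ such pairs.

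In total, at most $R$ pairs are not clean.

**Step 3: Some newcomer has a large audience.** By Step 1 and Lemma 2, the vertices of the labels in $S$ have a common out-neighbor $y$. For each position $\theta$, the pair
$$
z_\theta=((y,\theta),S)
$$
is a large provider. Since $\Gamma$ has no loops, $y$ is not the vertex of any label in $S$. Hence $z_\theta\notin V$.

Let $G$ be the digraph on $S$ with arcs $v\to w$. Let $T$ be the set of positions of labels in $S$, and let $T_v$ be the set of positions of the out-neighbors of $v$ in $G$. Then $|T|\le s$ and $|T_v|\le\deg(v)$, and both are at most $K\le R/2$.

The audience of $z_\theta$ contains at least $K\operatorname{win}(T,\theta)$ general users.

Now consider a clean pair $(v,\xi)$. The user $\xi$ ranks $z_\theta$ above $f$, because $v\in S$. By cleanness, every provider in $V$ that she ranks above $f$ is a large provider $(w,P)$ with $v\in P$. Such a provider satisfies $v\to w$, so its position lies in $T_v$. Thus $\xi\in D_{z_\theta}(V)$ whenever her distance to $\theta$ is strictly smaller than her distance to every element of $T_v$.

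Clean pairs involve distinct users, so (B1) and Step 2 give
$$
d_{z_\theta}(V)\ge K\operatorname{win}(T,\theta)+\sum_{v\in S}\operatorname{win}(T_v,\theta)-R.
$$
By Lemma 1, some $\theta$ satisfies
$$
d_{z_\theta}(V)\ge\frac R4\left(\frac K{s+1}+\psi(G)\right)-R.\tag{1}
$$

If $s+1\le8^L$, then $K/(s+1)\ge L$. Otherwise $\tfrac12\ln(s+1)>L$. A cycle in $G$ gives a closed walk of the same length in $\Gamma$, so Lemma 3 applies and yields $\psi(G)\ge L$. In both cases, (1) and $\alpha\ge2$ imply
$$
d_{z_\theta}(V)\ge\left(\frac{17\alpha^2}4-1\right)R\ge4\alpha^2R=\alpha\,\nu_{z_\theta}.
$$
This contradicts the fairness of $V$.

**Step 4: Parameters.** For part (b), use the block system with $h=R$. The thresholds are then $2R$ and $4\alpha R$.

For part (a), use the block system with $h=1$. The thresholds are $2$ and $4\alpha R$, and
$$
n=2\alpha+KR+(1+2\alpha)\,8K^3R\le21\alpha K^3R.
$$
Every $\alpha$-fair set has subsidy greater than $R/2\ge n/(42\alpha K^3)$. Since $\ln K=O(\alpha^2)$ and $\ln R=3(k+1)\ln K=O(\alpha^4)$, both bounds in (a) follow. ∎

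#### A.1.4 Proofs of Lemmas 1–4

*Proof of Lemma 1.* If $T$ is empty, then $\operatorname{win}(T,\theta)=R$. Otherwise let $t=|T|$, and let $g_1,\dots,g_t$ be the cyclic gaps between consecutive elements of $T$, so that $\sum_ig_i=R$. If $\theta$ lies $j$ steps after the start of gap $i$, where $1\le j<g_i$, it wins the $j$ positions following that start. By the Cauchy–Schwarz inequality and $t\le R/2$,
$$
\mathbb E[\operatorname{win}(T,\theta)]\ge\frac1R\sum_i\frac{g_i(g_i-1)}2\ge\frac12\left(\frac Rt-1\right)\ge\frac R{4t}.\qquad∎
$$

*Proof of Lemma 2.* The vertices are the tuples $x=(x_0,\dots,x_k)$ of subsets of $\{1,\dots,M\}$ such that $|x_0|=1$ and, for $1\le j\le k$,
$$
|x_j|\le K^j\qquad\text{and}\qquad x_0\cap x_j=\emptyset.
$$
There are at most $2^{(k+1)M}$ of them. Put an arc from $x$ to $y$ if $x_j\subseteq y_{j+1}$ for all $0\le j<k$.

A closed walk of length $j\in\{1,\dots,k\}$ through $x$ would give $x_0\subseteq x_j$, which is impossible.

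Given at most $K$ vertices, let $y_{j+1}$ be the union of their $j$-th components, for $0\le j<k$. Then $|y_{j+1}|\le K^{j+1}$. Since $K+\dots+K^k<M$, we can choose a singleton $y_0$ disjoint from $y_1,\dots,y_k$. The tuple $y$ is a common out-neighbor. ∎

*Proof of Lemma 3.* Call a digraph *sinkless* if it is nonempty and all its out-degrees are positive. We first prove the inequality of Aharoni et al. (2023): a sinkless digraph $G'$ with no cycle of length at most $k$ has $\psi(G')>k/2$.

Among the sinkless induced subgraphs of $G'$, choose $H$ with minimum $\psi$ and, subject to this, with the fewest vertices. It has at least two vertices, since there are no loops. With degrees taken in $H$, let
$$
\Delta_v=\psi(H-v)-\psi(H)=-\frac1{1+\deg(v)}+\sum_{u:\,u\to v}\frac1{\deg(u)(1+\deg(u))}.
$$
Summing over $v$ gives $\sum_v\Delta_v=0$.

If $v$ has no in-neighbor of out-degree $1$, then $H-v$ is sinkless, so $\Delta_v>0$ by the choice of $H$. Otherwise $\Delta_v\ge\frac12-\frac1{1+\deg(v)}\ge0$, and $\Delta_v=0$ is possible only if $\deg(v)=1$. It follows that every out-degree in $H$ is $1$. As $H$ contains a cycle, it has more than $k$ vertices. Hence $\psi(G')\ge\psi(H)=|H|/2>k/2$.

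Now consider $G$. For $1\le j\le s$, let $N_j$ be the number of vertices of out-degree less than $j$. There are two cases.

- Suppose that $N_j\ge j/2$ for all such $j$. Then the $i$-th smallest out-degree is less than $2i$. For $2i\le s$ this follows from $N_{2i}\ge i$, and for $2i>s$ it is trivial. So $\psi(G)\ge\sum_{i=1}^s1/(2i)\ge\frac12\ln(s+1)$.
- Suppose that $N_j<j/2$ for some $j\le s$. Delete those $N_j$ vertices to obtain a nonempty digraph $G'$. Each remaining vertex had out-degree at least $j$ and keeps more than half of its out-neighbors. So $G'$ is sinkless and $\psi(G')\le2\psi(G)$, which gives $\psi(G)>k/4$. ∎

*Proof of Lemma 4.* For $h=R$, take pairwise disjoint blocks, each consisting of a single cell.

For $h=1$, let $Q=8K^3$ and $X=\mathbb Z_R\times\{1,\dots,Q\}$, where $(p,a)$ has position $p$. Form each block by choosing one element at each position, uniformly and independently. Then (B1) holds.

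The size of the intersection of two blocks is binomial with mean $R/Q$. By the Chernoff bound, it exceeds $2R/Q=R/(4K^3)$ with probability at most $e^{-R/(3Q)}$. This is at most $e^{-M^2}$, since $3Q\le M$.

The logarithm of the number of pairs of labels is at most
$$
2(k+1)M+6\ln M\le(2k+8)M<M^2.
$$
By a union bound, (B2) holds with positive probability. ∎

### A.2 The Upper Bound and Theorem 2

#### A.2.1 Preliminaries

Write $V\succeq_uA$ if $u$'s favorite provider in $V$ is at least as good as her favorite in $A$, with the empty set ranked last. These preferences over sets are monotone. Theorem 1 of Jiang et al. (2020), with weights $\nu_c$ and deviations to a single provider, therefore gives the following.

**Proposition 1** (Jiang et al., 2020). *For every nonempty $U\subseteq\mathcal U$ and every $B>0$, there is a set $A\subseteq\mathcal C$ with $\nu(A)\le B$ such that, for each $c\in\mathcal C$, fewer than $32\nu_c|U|/B$ users in $U$ prefer $c$ to every provider in $A$.*

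Fix $\ell$. Let $A(U)$ be such a set for $B=|U|/(4\ell)$, and let $A(\emptyset)=\emptyset$. Then, for every $U$ and $c$,
$$
\nu(A(U))\le\frac{|U|}{4\ell},\qquad
\big|\{u\in U:\ u\text{ prefers }c\text{ to all of }A(U)\}\big|\le128\ell\,\nu_c.\tag{2}
$$

#### A.2.2 Proof of Theorem 2

We define provider sets $V_0,\dots,V_\ell$ and user sets $U_1,\dots,U_{\ell+1}$ recursively, writing $A_i=A(U_i)$.

Given $U_1,\dots,U_j$, call $u$ *$j$-content* with $V$ if at least one of the following holds:

- $V$ contains her favorite provider in $\mathcal C$.
- For some $1\le i\le j$, we have $u\in U_i$ and $V\succeq_uA_i$.

Let $E_j(V)$ be the set of users who are not $j$-content with $V$. Put $\lambda_j=(\ell+j)/(2\ell)$, choose $V_j$ to minimize
$$
\Phi_j(V)=\lambda_j|E_j(V)|+\nu(V),
$$
and set $U_{j+1}=E_j(V_j)$.

Since $E_0(\mathcal C)=\emptyset$ and $\lambda_0=\frac12$, we have $|U_1|\le\min\{n,2\nu(\mathcal C)\}$.

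**The number of discontented users halves.** Let $0\le j<\ell$. Every user is $(j+1)$-content with $V_j\cup A_{j+1}$. The optimality of $V_{j+1}$ thus gives
$$
\lambda_{j+1}|U_{j+2}|+\nu(V_{j+1})\le\nu(V_j)+\nu(A_{j+1}).\tag{3}
$$
For users outside $U_{j+1}$, being $j$-content and being $(j+1)$-content are the same. Hence $E_j(V_{j+1})\subseteq U_{j+1}\cup U_{j+2}$. The optimality of $V_j$, after cancelling $\lambda_j|U_{j+1}|$, gives
$$
\nu(V_j)\le\lambda_j|U_{j+2}|+\nu(V_{j+1}).\tag{4}
$$
Adding (3) and (4), and then using (2), we obtain
$$
\frac{|U_{j+2}|}{2\ell}\le\nu(A_{j+1})\le\frac{|U_{j+1}|}{4\ell}.
$$
Therefore the set $E=U_{\ell+1}$ satisfies $|E|\le2^{-\ell}|U_1|$.

**Part (a).** Removing $c$ from $V_\ell$ can change the contentment only of users in $D_c(V_\ell)$. Since $\lambda_\ell=1$, this removal would decrease $\Phi_\ell$ if $d_c(V_\ell)<\nu_c$. So $V_\ell$ is a myopic equilibrium.

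Let $c\notin V_\ell$. A user in $D_c(V_\ell)\setminus E$ is $\ell$-content, but $V_\ell$ does not contain her favorite provider. So for some $i\le\ell$, she lies in $U_i$ and prefers $c$ to all of $A_i$. By (2),
$$
|D_c(V_\ell)\setminus E|\le128\ell^2\nu_c.\tag{5}
$$
Everything so far holds for every $\ell$. Under the hypothesis of (a), we also have $|E|\le\nu_c$, and so $d_c(V_\ell)<130\ell^2\nu_c$.

**Part (b).** Let $V=V_\ell\cup A_{\ell+1}$. By (2) and (5), each $c\notin V$ has
$$
d_c(V)\le128\ell(\ell+1)\nu_c<260\ell^2\nu_c.
$$

By (5), at most $|E|+128\ell^2\nu(A_{\ell+1})$ users change their myopic match when $A_{\ell+1}$ is added. Since $V_\ell$ is an equilibrium, this number bounds the total deficit of its providers. The new providers have total deficit at most $\nu(A_{\ell+1})$. Hence
$$
\operatorname{sub}(V)\le|E|+(128\ell^2+1)\frac{|E|}{4\ell}\le34\ell\,|E|\le34\ell\,2^{-\ell}n.
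$$

Finally, (2), (3) and the halving bound give
$$
\nu(V)\le\nu(V_0)+\sum_{i=1}^{\ell+1}\frac{|U_i|}{4\ell}\le\nu(V_0)+\frac{|U_1|}2=\Phi_0(V_0)\le\Phi_0(\emptyset)=\frac n2.\qquad∎
$$

#### A.2.3 From Equilibria to Stable Menus

Consider $g$ goods with common threshold $t$, and agents whose preference lists may be incomplete. Let $\alpha=130\lceil\log_2(2g+2)\rceil^2$. Add a fallback good with threshold $t$, and $\alpha t$ new agents who rank it first. Let each original agent rank it directly after her list, and complete all rankings arbitrarily.

Theorem 2(a) gives an $\alpha$-fair myopic equilibrium, which must contain the fallback good. Deleting that good leaves a $(t,\alpha t)$-stable menu for the original instance.

### A.3 Hardness and Theorem 3

Fix $\alpha$, and let $\mathcal E$ be an ecosystem from Theorem 1. It has constant size, with $n_0$ users, say. Given a 3-CNF formula with $m$ clauses, put $H=mn_0+1$ and build the following ecosystem.

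- For each variable $x$, create providers $x$ and $\bar x$ with threshold $2H$. Create $H$ users whose ranking begins $x,\bar x$, and $H$ users whose ranking begins $\bar x,x$.
- For each clause, create a copy of $\mathcal E$. Its users rank the literals of the clause first, and then the providers of the copy in their original order.
- Create a provider $f^*$ with threshold $1$, and $\alpha$ users who rank it first. Every other user ranks $f^*$ directly after the providers listed for her above.

Complete all rankings arbitrarily. The construction takes polynomial time, and every $\alpha$-fair set contains $f^*$.

Suppose that the formula is satisfiable. Let $V$ consist of $f^*$ and the true literals of a satisfying assignment. Each true literal has audience at least $2H$, and $f^*$ has audience at least $\alpha$. Each false literal has audience at most $H+mn_0<2H$. Each provider in a copy of $\mathcal E$ has an empty audience. So $V$ is a $1$-fair myopic equilibrium.

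Conversely, let $V$ be an $\alpha$-fair myopic equilibrium. It cannot contain both literals of a variable, since each would have audience at most $H+mn_0<2H$.

Suppose that some clause has no literal in $V$. Then the providers in its copy of $\mathcal E$ have exactly the audiences that they would have in that copy alone. The restriction of $V$ to the copy is therefore an $\alpha$-fair myopic equilibrium of $\mathcal E$, contradicting Theorem 1.

So the literals in $V$ are consistent and meet every clause, and the formula is satisfiable. ∎
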